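# The Price of Convexity for Exact Distribution-Free Tests of the Regression Function of Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamás and Csáji tested the regression function of binary classification with an exact, distribution-free type I error, and proposed their tests as a basis for confidence regions. We determine how much power must be lost if such a region is to be convex. We consider tests that see a candidate through its values at the sample inputs, and measure power against $s$-Hölder discrepancies under uniform inputs in dimension $d$. Resampling attains the classical separation rate $n^{-2s/(4s+d)}$. We prove that the optimal rate for convex regions is

$$\max\big\{\,n^{-2s/(4s+d)},\ n^{-s(4s+d)/(2s+d)^2}\,\big\}.$$

Thus convexity is free if $d\le 2\sqrt2\,s$ and has a polynomial price otherwise. The lower bound holds even for conservative regions. The rate is attained by a convex region that is exact and strongly consistent under every distribution.

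## I. Introduction

In binary classification the regression function, $f_*(x)\doteq\mathbb E[Y\mid X=x]$, describes the whole conditional law of a label $Y\in\{-1,1\}$. Validating a probabilistic classifier therefore amounts to testing whether a candidate $f$ equals $f_*$, and the accepted candidates form a confidence region.

Tamás and Csáji [1], building on [2], compare the observed labels with labels resampled from $f$. Their tests have an exact level for every sample size and distribution, and they are strongly consistent whenever the underlying point estimator is. Later work [3] proves exponential shrinkage of such regions over classes of finite pseudo-dimension. These regions are given only through a membership test. To optimize over the accepted models, one would like a convex region, or a convex outer approximation like the ellipsoids of the Sign-Perturbed Sums method [4]. Likelihood ratios provide convex regions, but conservative ones [5]. It is natural to ask whether the guarantees of [1] can be combined with both convexity and optimal power.

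Without a constraint on shape, optimal power is described by Ingster's separation rate [6], [7]. In Gaussian white noise convexity is free, since the optimal chi-square statistic is a convex function of the candidate. The closest results on confidence sets concern their size rather than their shape. Barber [8] bounded the width of distribution-free intervals for binary regression, and Baraud [9] showed that an uncertain noise variance enlarges confidence balls. Robins and van der Vaart [10] built adaptive sets for regression with a known input distribution, while Aronow and Lopatto [11] studied adaptive sets for binary regression without design smoothness. We know of no earlier result in which convexity of the region changes the testing rate.

The main contribution of this paper is the optimal separation rate of convex regions for all $s>0$ and $d\ge1$. The lower bound writes a false candidate as the midpoint of two vectors, each of which looks like a true model. The upper bound uses a convex quadratic statistic and a randomization that makes its level exact while preserving convexity.

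## II. Tests and Confidence Regions

### A. Regions

Let $\mathbb X\doteq[0,1)^d$. Candidates are measurable functions $\mathbb X\to[-1,1]$. We assume throughout that

- **A0** The sample $\mathcal D_0\doteq\{(X_i,Y_i)\}_{i=1}^n$ is i.i.d., and $n\ge2$.

Write $\mathbf X\doteq(X_i)_{i\le n}$, $\mathbf Y\doteq(Y_i)_{i\le n}$ and $f(\mathbf X)\doteq(f(X_i))_{i\le n}$. Both tests of [1] depend on $f$ only through $f(\mathbf X)$. We study all tests with this property. Fix $\alpha\in(0,1/2)$.

**Definition 1.** A *region* is a set $\mathcal C_n\subseteq[-1,1]^n$ determined by $\mathcal D_0$ and by independent auxiliary randomness, such that $\mathbb I(v\in\mathcal C_n)$ is jointly measurable. It *accepts* $f$ if $f(\mathbf X)\in\mathcal C_n$. It is

- *exact* if it accepts $f_*$ with probability $1-\alpha$ under every distribution of $(X,Y)$;
- *valid* if it accepts $f_*$ with probability at least $1-\alpha$ under every distribution with uniform inputs;
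- *convex* if all of its realizations are convex sets.

Validity is much weaker than exactness. Our lower bounds assume only validity, while our constructions are exact.

### B. Separation Rates

Let $s>0$, $\gamma\doteq s/d$ and $\ell\doteq\lceil s\rceil-1$. The class $\mathcal H^s$ consists of the $\ell$ times continuously differentiable functions on $\mathbb X$ whose partial derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $1$. The norm and inner product of $L_2(\mathbb X,\mathrm dx)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

The worst type II error of a region at distance $\rho$ is

$$\beta_n(\rho)\doteq\sup\big\{\,\mathbb P_{f_*}\big(f(\mathbf X)\in\mathcal C_n\big)\;:\;f_*-f\in\mathcal H^s,\ \|f_*-f\|\ge\rho\,\big\},$$

where the inputs are uniform and the supremum runs over both $f$ and $f_*$. Only the discrepancy has to be smooth; the candidate may be any black-box model. Let

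$$\rho_n^{\rm I}\doteq n^{-\frac{2s}{4s+d}},\qquad \rho_n^{\rm C}\doteq n^{-\frac{s(4s+d)}{(2s+d)^2}},\qquad \rho_n\doteq\max\{\rho_n^{\rm I},\rho_n^{\rm C}\}.$$

Fix $\beta\in(0,1-2\alpha)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $s,d,\alpha,\beta$ and, for rank tests, on the number of resamples.

### C. Projection Kernels

If $D$ is the $d$th power of an integer, split $\mathbb X$ into $D$ congruent cubes. Let $\Pi_D$ be the orthogonal projection onto the functions that are polynomials of degree at most $\ell$ on each cube, and write its integral kernel as $D\,k_D(x,x')$. Rescaling an orthonormal polynomial basis that contains the constant function gives K1 and K2 below, and Taylor's theorem gives K3.

- **K1** $|k_D|\le C$, and $k_D(x,x')=0$ unless $x$ and $x'$ share a cube.
- **K2** The kernel $k_D(x,x')-\mathbb I(x\text{ and }x'\text{ share a cube})$ is positive semidefinite, hence so is $k_D$.
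- **K3** $\|\delta-\Pi_D\delta\|\le CD^{-\gamma}$ for all $\delta\in\mathcal H^s$.

## III. Rank Tests

We first record what is possible without convexity. Let $N\doteq\lfloor n/2\rfloor$, $e_i\doteq Y_i-v_i$, and

$$Z(v)\doteq\sum_{i,i'\le N,\ i\ne i'}k_D(X_i,X_{i'})\,e_i\,e_{i'}.\tag{1}$$

Following [1], generate $m-1$ further label vectors with entries $\operatorname{sign}(v_i-U_{i,j})$, where the $U_{i,j}$ are independent and uniform on $(-1,1)$. Compute (1) for all $m$ label vectors with $D=\lceil n^{2/(4s+d)}\rceil^d$, and sort the values increasingly with random tie-breaking. The *rank region* contains $v$ if the observed value has rank at most $q$.

**Proposition 1.** *For all large $n$, every valid region has $\beta_n(c\rho_n^{\rm I})>\beta$. If $\alpha=1-q/m$, the rank region is exact, and it has $\beta_n(C\rho_n^{\rm I})\le\beta$ for all large $n$.*

This is the classical rate [6], [7], transferred to the resampling framework. The statistic (1) is in general not convex in $v$, because the diagonal of its Gram matrix has been removed.

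## IV. Convex Regions

### A. The Lower Bound

**Theorem 1.** *There is $c>0$ such that, for all large $n$, every valid convex region satisfies*

$$\beta_n(c\rho_n)>\beta.$$

We have $\rho_n^{\rm C}>\rho_n^{\rm I}$ exactly when $(4s+d)^2<2(2s+d)^2$, that is, when $d>2\sqrt2\,s$. For Lipschitz discrepancies the exponents are as follows.

| $d$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| arbitrary regions | 2/5 | 1/3 | 2/7 | 1/4 | 1/7 |
| convex regions | 2/5 | 1/3 | 7/25 | 2/9 | 7/72 |

As $s/d\to0$ the ratio of the exponents tends to $1/2$, so convexity nearly squares the required sample size. Theorem 1 also applies to every convex outer approximation of a region from the framework of [1], whatever the kernel, estimator or number of resamples.

The intuition is that a model which is underconfident by $\varepsilon$ becomes correct when independent noise of variance of order $\varepsilon$ is added to its values. Two such noise vectors can be coupled so that their average is a smooth function on $D$ cubes, with amplitude of order $\sqrt{\varepsilon D/n}$. A valid region usually contains both noisy vectors, so a convex one contains their midpoint. The underconfidence must itself be smooth and must not be revealed by nearby inputs, which allows $\varepsilon\asymp n^{-2s/(2s+d)}$. Equating the amplitude with $D^{-\gamma}$ gives $\rho_n^{\rm C}$.

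### B. An Exact Convex Region

Let $D$ and $M$ be the smallest powers of $2^d$ such that

$$D\ge\rho_n^{-1/\gamma},\qquad M\ge\max\{n,\ n^{2/(1+2\gamma)}\}.$$

Then $D\to\infty$, $D=o(n)$ and $M=o(n^2)$. We call the cubes of the two partitions *coarse* and *fine*, respectively. With $\varkappa(x)\doteq k_D(x,x)\ge0$, define

$$Q(v)\doteq\sum_{i,i'\le N}k_D(X_i,X_{i'})\,e_ie_{i'}-\sum_{i\le N}\varkappa(X_i)(1-v_i^2).$$

This function is convex by K2. Since $Y_i^2=1$,

$$Q(v)=Z(v)-2\sum_{i\le N}\varkappa(X_i)\,v_i\,e_i.\tag{2}$$

For a false candidate, the last sum can cancel the signal in $Z$. We offset it by a term that is affine in $v$, using close pairs of inputs in the spirit of second-order bias corrections [12].

In each fine cube that contains at least two of $X_{N+1},\dots,X_{2N}$, take the two smallest such indices, $i<i'$. Let $K$ be the number of these pairs, and set

$$V(v)\doteq\frac1K\sum_{(i,i')}\varkappa(X_{i'})\,k_M(X_i,X_{i'})\,Y_{i'}\,e_i,$$

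with $V\doteq0$ if $K=0$. If the coarse cube $B$ contains $N_B$ of the first $N$ inputs, let

$$L^2\doteq\sum_BN_B^2+\frac{N^2}{\max\{K,1\}},\qquad T(v)\doteq\frac{Q(v)+2NV(v)}{L}.$$

Then $T$ is a convex quadratic function. Its null distribution depends on $v$, and comparing $T(v)$ with a quantile of that distribution need not preserve convexity. Instead, draw $\tau_0$ from the density $(1-\cos x)/(\pi x^2)$, once for all $n$ and independently of the data. Put $\tau\doteq\tau_0/\eta+1/\eta^2$ for a small constant $\eta>0$, and let

$$\mathcal C_n\doteq\{v\in[-1,1]^n:\ T(v)\le\tau\}\cap\mathcal B_n.\tag{3}$$

Here $\mathcal B_n$ is a random box, that is, a possibly empty product of intervals. Given $\mathbf X$, it is independent of $(\mathbf Y,\tau)$.

**Theorem 2.** *The constant $\eta=\eta(s,d,\alpha)$ and the conditional law of $\mathcal B_n$ can be chosen so that the convex region (3) has the following properties.*

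1. *It is exact for every $n\ge2$, even conditionally on the inputs.*
2. *It has $\beta_n(C\rho_n)\le\beta$ for all large $n$.*
3. *For every distribution of $(X,Y)$ and every $f$ with $\mathbb P(f(X)\ne f_*(X))>0$,*
$$\mathbb P\big(f(\mathbf X)\in\mathcal C_n\text{ for infinitely many }n\big)=0.$$

Parts 1 and 3 are the two guarantees of [1], now for a convex region and with no consistency assumption on an estimator. Part 2 matches Theorem 1 up to a constant factor.

The constants are not optimized. Most of the type I error is spent on the box, and we do not claim that the box can be sampled efficiently. Omitting it leaves a conservative region, defined by one convex quadratic inequality, for which parts 2 and 3 still hold. All proofs are in the appendix.

## V. Conclusions

Exact distribution-free tests of the regression function can have convex confidence regions and remain strongly consistent under every distribution. Their optimal separation rate is $\rho_n$, which is polynomially slower than the unconstrained rate precisely when $d>2\sqrt2\,s$. Once convexity is imposed, exactness costs nothing more in rate.

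The rates concern uniform inputs and known $s$. The lower bound uses rough candidates. It does not cover restricted model classes, or regions that evaluate a candidate away from the sample.

## References

[1] A. Tamás and B. Cs. Csáji, "Exact distribution-free hypothesis tests for the regression function of binary classification via conditional kernel mean embeddings," arXiv:2103.05126, 2021.

[2] B. Cs. Csáji and A. Tamás, "Semi-parametric uncertainty bounds for binary classification," arXiv:1903.09790, 2019.

[3] A. Tamás and B. Cs. Csáji, "Resampled confidence regions with exponential shrinkage for the regression function of binary classification," arXiv:2308.01835.

[4] B. Cs. Csáji, M. C. Campi, and E. Weyer, "Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models," *IEEE Trans. Signal Process.*, vol. 63, 2015.

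[5] N. Emmenegger, M. Mutný, and A. Krause, "Likelihood ratio confidence sets for sequential decision making," *NeurIPS*, 2023.

[6] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[7] Yu. I. Ingster and T. Sapatinas, "Minimax goodness-of-fit testing in multivariate nonparametric regression," arXiv:0910.0936, 2009.

[8] R. F. Barber, "Is distribution-free inference possible for binary regression?" arXiv:2004.09477, 2020.

[9] Y. Baraud, "Confidence balls in Gaussian regression," *Ann. Statist.*, vol. 32, pp. 528–551, 2004.

[10] J. Robins and A. van der Vaart, "Adaptive nonparametric confidence sets," *Ann. Statist.*, vol. 34, pp. 229–253, 2006.

[11] P. M. Aronow and P. Lopatto, "Adaptive confidence sets for binary regression without design smoothness," arXiv:2608.01309, 2026.

[12] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, vol. 2, 2008.

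[13] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

[14] K. Joag-Dev and F. Proschan, "Negative association of random variables, with applications," *Ann. Statist.*, vol. 11, 1983.

## Appendix

Fix smooth functions $\varphi,\psi:\mathbb R^d\to[0,1]$. The first equals $1$ on $[0,1]^d$ and vanishes outside $(-1,2)^d$. The second vanishes outside $(0,1)^d$ but not identically. For a cube $F$, let $\varphi_F$ and $\psi_F$ be their copies under the translation and dilation that map $\mathbb X$ onto $F$.

Consider a linear combination of such copies over a partition into $D$ cubes, with coefficients bounded by $a$. The supports have bounded overlap, so its derivatives of order $j\le\ell+1$ are bounded by $CaD^{j/d}$. Hence

$$\text{its Hölder constant of order }s\text{ is at most }CaD^{\gamma}.\tag{4}$$

### A. Proof of Proposition 1

Here $D=\lceil n^{2/(4s+d)}\rceil^d$, so $D^{-\gamma}\asymp\rho_n^{\rm I}$ and $n^2\le D^{1+4\gamma}\le Cn^2$.

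For the lower bound take $f=0$ and $f_\sigma=\kappa D^{-\gamma}\sum_B\sigma_B\psi_B$, with independent uniform signs $\sigma_B$. For small $\kappa$ we have $f_\sigma\in\mathcal H^s$, and $\|f_\sigma\|=\kappa D^{-\gamma}\|\psi\|$. The likelihood ratio of this mixture with respect to the model $f_*=0$ has second moment

$$\mathbb E\,(1+\langle f_\sigma,f_{\sigma'}\rangle)^n\le\cosh^D(n\kappa^2D^{-1-2\gamma})\le e^{\kappa^4/2},$$

where $\sigma'$ is an independent copy of $\sigma$. Under the mixture, a valid region therefore accepts $f$ with probability at least $1-\alpha-C\kappa^2$. This exceeds $\beta$ for small $\kappa$.

The rank region is exact because, under A0, the rank at the true regression function is uniform on $\{1,\dots,m\}$ [1, Theorem 2].

For its power let $\delta\doteq f_*-f$ and $v=f(\mathbf X)$. The summand of (1) has second moment at most $C/D$, and its conditional mean given $(X_i,Y_i)$ is $e_i\,\Pi_D\delta(X_i)/D$. The variance formula for U-statistics gives, for any $D$,

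$$\mathbb EZ=\Delta\doteq\frac{N(N-1)}{D}\|\Pi_D\delta\|^2,\qquad\operatorname{Var}Z\le C\Big(\frac{N^2}{D}+\frac{N\Delta}{D}\Big).\tag{5}$$

If $\delta\in\mathcal H^s$ and $\|\delta\|\ge R\rho_n^{\rm I}$ with $R$ large, K3 yields $\|\Pi_D\delta\|\ge\|\delta\|/2$. Thus $\Delta\ge cR^2N/\sqrt D$. The resampled statistics have mean zero and variance at most $CN^2/D$. By Chebyshev's inequality, with probability at least $1-C/R^2$ the observed statistic exceeds $\Delta/2$ and all the others lie below it. The rank is then $m>q$. ∎

### B. Proof of Theorem 1

Let $\omega_w(t)\doteq w^{-1}\cos^2(\pi t/(2w))\,\mathbb I(|t|\le w)$. For a compactly supported Lipschitz density $\lambda$, define

$$I(\lambda)\doteq\int\frac{(\lambda')^2}{\lambda},\qquad h_\lambda(u)\doteq\int\lambda(u-t)\,t\,\omega_w(t)\,\mathrm dt,$$

with the convention $0/0=0$. Note that $I(\omega_w)=\pi^2/w^2$. If $G\sim\lambda$ and $W\sim\omega_w$ are independent, then

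$$\mathbb E\big(\mathbb E[W\mid G+W]\big)^2=\int\frac{h_\lambda^2}{\lambda*\omega_w}\le w^4I(\lambda).\tag{6}$$

Indeed, $\Lambda(t)\doteq\int_{|t|}^\infty z\,\omega_w(z)\,\mathrm dz$ satisfies $0\le\Lambda\le w^2\omega_w$, and integration by parts gives $h_\lambda=-\lambda'*\Lambda$. By the Cauchy–Schwarz inequality,

$$(|\lambda'|*\omega_w)^2\le(\lambda*\omega_w)\cdot\big(((\lambda')^2/\lambda)*\omega_w\big),\tag{7}$$

and (6) follows.

The first lemma turns an underconfident value into the midpoint of two values, each of which is exactly correct once noise is added.

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. For all small $w$ and $\varepsilon\doteq C_1w^2$, there are Lipschitz densities $p_\pm,\nu_\pm$ supported in $[-1/3,1/3]$, and a random triple $(A,A',Y)\in\mathbb R^2\times\{-1,1\}$ whose law is symmetric in $A$ and $A'$, such that:*

(a) *$A$ has density $(\nu_++\nu_-)/2$, and $\mathbb E[Y\mid A+W]=A+W$ for an independent $W\sim\omega_w$;*

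(b) *$((A+A')/2,\,Y)$ has density $\frac14\sum_{\xi=\pm1}p_\xi(u)\,\big(1+y(u+\varepsilon\xi)\big)$;*

(c) *$I(p_\xi)\le C$ and $\chi^2(p_\xi\,\|\,\nu_\xi)\le Cw^4$ for $\xi=\pm1$.*

*Proof.* Let $\lambda\doteq\omega_{1/4}$, $\nu\doteq\lambda*\omega_w$ and $h\doteq h_\lambda$. As $\lambda$ is even and unimodal, $h$ is odd and nonnegative on $[0,\infty)$. Clearly $|h|\le w\nu$. Since $\lambda$ and $\lambda'$ are Lipschitz and $\omega_w$ is centered, $|h|+|h'|\le Cw^2$. For small $w$, the density $\nu$ is supported in $[-1/3,1/3]$, and it is bounded below by a positive constant on $J\doteq[-1/6,1/6]$.

Take independent $G\sim\lambda$ and $\widetilde W\sim\omega_w$, and let $Y$ have conditional mean $G+2\widetilde W$. Put $A\doteq G+\widetilde W$. As $\widetilde W$ and $W$ are exchangeable,

$$\mathbb E[Y\mid A+W]=\mathbb E[G+2\widetilde W\mid G+\widetilde W+W]=A+W.$$

Define $r(u)\doteq h(u)\,\mathbb I(0<u<1)/(1-u)$ and $\nu_0(u)\doteq\nu(u)-r(|u|)$. The density of $(A,Y)$ is

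$$\tfrac12\big[(1+yu)\nu(u)+y\,h(u)\big]=\tfrac12(1+yu)\,\nu_0(u)+r(yu).\tag{8}$$

We now extend this law to triples. For $y=\pm1$ and $u>0$, put mass $r(u)\,\mathrm du$ on each of $(yu,-yu/2,y)$ and $(-yu/2,yu,y)$. For real $u$, put on $(u,u,y)$ the mass

$$\big[\tfrac12(1+yu)\,\nu_0(u)-2r(-2yu)\big]\,\mathrm du.$$

This is nonnegative for small $w$, because $\nu_0\ge\nu/2$ and the subtracted term is $O(w^2)$ and supported in $J$. Both $(A,Y)$ and $(A',Y)$ then have density (8).

Let $\zeta(z)\doteq8r(4z)-2r(-2z)$. It is supported in $J$, and $|\zeta|+|\zeta'|\le Cw^2$ almost everywhere. The density of $((A+A')/2,Y)$ is

$$\tfrac12(1+yu)\,\nu_0(u)+\zeta(yu)=\tfrac12\big[(1+yu)\,p(u)+y\,\varepsilon\,\theta(u)\big],$$

where

$$p(u)\doteq\nu_0(u)+\zeta(u)+\zeta(-u),\qquad\theta(u)\doteq\frac{(1-u)\zeta(u)-(1+u)\zeta(-u)}{\varepsilon}.$$

The function $\theta$ is odd and supported in $J$. Choose $C_1$ so large that $|\theta|\le\nu/4$. Then $|\theta'|\le C$, and $|p-\nu|\le\nu/4$ for small $w$. Consequently $p_\pm\doteq p\pm\theta$ and $\nu_\pm\doteq\nu\pm\theta$ are Lipschitz densities bounded below by $\nu/2$. They satisfy (a) and (b).

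Finally, $|p_\pm'|\le C(|\lambda'|*\omega_w+\nu+\mathbb I_J)$, so (7) gives $I(p_\pm)\le C$. By (6),

$$\chi^2(p_\pm\,\|\,\nu_\pm)\le2\int\frac{(p-\nu)^2}{\nu}\le C\int\frac{h^2}{\nu}+Cw^4\le Cw^4.\qquad∎$$

The second lemma hides a prescribed vector in the average of two noise vectors.

**Lemma 2.** *Let $t\in\mathbb R^k$ have Euclidean norm $|t|\le w/(2\pi)$. Let $\sigma$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. There is a joint law of $(\sigma,W,W')$ in which each of $W$ and $W'$ has i.i.d. coordinates with density $\omega_w$, and $(W+W')/2=\sigma t$.*

*Proof.* Let $\Omega\doteq\omega_w^{\otimes k}$. The total variation distance between $\Omega$ and its shift by $2t$ is at most

$$\big\|\sqrt\Omega-\sqrt{\Omega(\cdot-2t)}\big\|_{L_2}\le\big\|2t\cdot\nabla\sqrt\Omega\big\|_{L_2}=\pi|t|/w\le\tfrac12.$$

Hence there is a function $b$ with integral $1/4$ such that $0\le b(z)\le\frac12\min\{\Omega(z),\Omega(z-2t)\}$. Put mass $b(z)\,\mathrm dz$ on each of $(1,z,2t-z)$ and $(-1,z-2t,-z)$. Put the nonnegative mass $[\Omega(z)-b(z)-b(z+2t)]\,\mathrm dz$ on $(0,z,-z)$. Then $W$ and $-W'$ both have density $\Omega$, which is even. ∎

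By Proposition 1, it suffices to prove the theorem with $\rho_n^{\rm C}$ in place of $\rho_n$.

*Step 1: a random pair $(f,f_*)$.* In this proof let

$$M\doteq\big\lceil n^{\frac{2}{2s+d}}\big\rceil^d,\qquad D\doteq\big\lceil n^{\frac{4s+d}{(2s+d)^2}}\big\rceil^d,\qquad\varepsilon=C_1w^2\doteq\kappa M^{-\gamma},\qquad a\doteq\frac w9\sqrt{\frac Dn}.$$

Here $\kappa\in(0,1)$ will be fixed below, and the constants $C$ do not depend on it. These choices give

$$\frac{n^2\varepsilon^2}{M}\le\kappa^2,\qquad a\asymp\sqrt\kappa\,D^{-\gamma}\asymp\sqrt\kappa\,\rho_n^{\rm C},\qquad\varepsilon=o(a),\qquad\frac nD\asymp n^{\frac{4s^2}{(2s+d)^2}}.\tag{9}$$

Use $D$ coarse cubes $B$ and $M$ fine cubes $F$, and split every fine cube into $n^{3d}$ congruent *microcubes*. Draw independent uniform signs $\xi_F$. Given these, let $g$ be constant on each microcube, with independent values that have density $p_{\xi_F}$ inside $F$. Independently, draw i.i.d. variables $\sigma_B$ distributed as in Lemma 2. Define

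$$f\doteq g+a\sum_B\sigma_B\psi_B,\qquad f_*\doteq g+\varepsilon\sum_F\xi_F\varphi_F.$$

For large $n$, both functions take values in $[-1/2,1/2]$. By (4) and (9), $f_*-f\in\mathcal H^s$ if $\kappa$ is small. With probability tending to one, at least $D/4$ of the $\sigma_B$ are nonzero, and then

$$\|f_*-f\|\ge a\|\psi\|/2-3^d\varepsilon\ge a\|\psi\|/4.\tag{10}$$

Given all these variables, draw the sample with uniform inputs and regression function $f_*$.

*Step 2: the candidate is a midpoint.* Let $E$ be the event that the inputs lie in distinct microcubes and no coarse cube contains more than $2n/D$ of them. A union bound, Chernoff's inequality and (9) give $\mathbb P(E)\to1$. Condition on inputs for which $E$ holds.

For each $B$, the vector $(a\psi_B(X_i))_{i:X_i\in B}$ has norm at most $\sqrt2\,w/9<w/(2\pi)$. Draw $(W_i,W_i')_{i:X_i\in B}$ from the conditional law in Lemma 2 given $\sigma_B$, using fresh randomness for each cube. The labels do not depend on the $\sigma_B$. Hence, given $\mathbf X$, each of $W$ and $W'$ has i.i.d. coordinates with density $\omega_w$, and $(W,W')$ is independent of $(\xi,g,\mathbf Y)$.

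Call $i$ *isolated* if no $\varphi_F$ is nonzero at both $X_i$ and another input. The expected number of non-isolated indices is at most $6^dn^2/M$.

If $i$ is isolated, the signs that affect $(g(X_i),Y_i)$ affect no other observation. The sign of its own cube has coefficient $\varphi_F(X_i)=1$. The other signs are centered and independent of that sign and of $g(X_i)$. So $(g(X_i),Y_i)$ has exactly the law in Lemma 1(b). Using fresh randomness, draw $(A_i,A_i')$ from the conditional law of $(A,A')$ given $((A+A')/2,Y)=(g(X_i),Y_i)$. If $i$ is not isolated, set $A_i=A_i'=g(X_i)$.

The vectors with entries $v_i\doteq A_i+W_i$ and $v_i'\doteq A_i'+W_i'$ lie in $[-1/2,1/2]^n$, and

$$(v+v')/2=f(\mathbf X).\tag{11}$$

Outside $E$ set $v=v'=0$. The triples $(\mathbf X,v,\mathbf Y)$ and $(\mathbf X,v',\mathbf Y)$ have the same law.

*Step 3: both endpoints look true.* Consider a second experiment. Draw the signs $\xi_F$ as before. Let $f_0$ be constant on microcubes, with conditionally independent values that have density $\nu_{\xi_F}*\omega_w$ inside $F$. Draw a sample with uniform inputs and regression function $f_0$, and set $v\doteq f_0(\mathbf X)$. Validity, applied conditionally on $f_0$, shows that here $v\in\mathcal C_n$ with probability at least $1-\alpha$.

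To compare the experiments, condition on inputs for which $E$ holds, and on all signs $\xi_F$ such that $\varphi_F$ is nonzero at some non-isolated input. These variables have the same law in both experiments. Given them, the pairs $(v_i,Y_i)$ are independent in both.

If $i$ is isolated, the two laws of $(v_i,Y_i)$ coincide by Lemma 1(a).

If $i$ is not isolated and $X_i\in F$, the densities of $v_i$ are $p_{\xi_F}*\omega_w$ and $\nu_{\xi_F}*\omega_w$. Their Kullback–Leibler divergence is at most $Cw^4$, by Lemma 1(c) and data processing. The conditional mean of $Y_i$ given $v_i$ equals $v_i$ in the second experiment. In the first it equals

$$v_i-\mathbb E[W_i\mid v_i]+\varepsilon\sum_{F'}\xi_{F'}\varphi_{F'}(X_i).$$

By (6) and Lemma 1(c), the mean squared difference of the two is at most $Cw^4$. The divergence of a sign with mean $\mu'$ from a sign with mean $\mu$ is at most $(\mu'-\mu)^2/(1-\mu^2)$, and $|v_i|\le1/2$. By the chain rule, each non-isolated index therefore contributes at most $Cw^4\le C\varepsilon^2$ to the divergence.

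The inequalities of Pinsker and Jensen now bound the total variation distance between the two laws of $(\mathbf X,v,\mathbf Y)$ by

$$\mathbb P(E^c)+C\sqrt{n^2\varepsilon^2/M}\le o(1)+C\kappa.$$

*Step 4: conclusion.* In the first experiment, each of $v$ and $v'$ lies in $\mathcal C_n$ with probability at least $1-\alpha-C\kappa-o(1)$. By convexity and (11),

$$\mathbb P\big(f(\mathbf X)\in\mathcal C_n\text{ and (10) holds}\big)\ge1-2\alpha-C\kappa-o(1),$$

where the last term does not depend on the region. Fix $\kappa$ so small that the right side exceeds $\beta$ for large $n$. Then for some realization of $(f,f_*)$ satisfying (10), the candidate is accepted with probability greater than $\beta$. By (9), its distance from $f_*$ is at least $c\rho_n^{\rm C}$. ∎

### C. Proof of Theorem 2

For a power series $\Psi(v)=\sum_{\mathbf a}c_{\mathbf a}v^{\mathbf a}$ in $n$ variables, define

$$\|\Psi\|_*\doteq\sum_{\mathbf a}|c_{\mathbf a}|\,2^{|\mathbf a|},$$

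where $|\mathbf a|$ is the total degree. This norm is complete and submultiplicative, and it dominates the supremum norm on $[-1,1]^n$. Realizing a power series as a probability is an idea familiar from Bernoulli factories [13]. Here the realizing event must also be convex in $v$.

**Lemma 3.** *If $\|\Psi-(1-\alpha)\|_*\le\alpha$, there is a random box $\mathcal B$ with $\mathbb P(v\in\mathcal B)=\Psi(v)$ for all $v\in[-1,1]^n$.*

*Proof.* Consider a nonconstant monomial $v^{\mathbf a}=v_{i_1}\cdots v_{i_j}$ with $c_{\mathbf a}\ne0$. Draw $U_1,\dots,U_j$ independently and uniformly from $(-1,1)$. Draw $(y_1,\dots,y_j)$ uniformly from the sign vectors whose product is $\operatorname{sign}(c_{\mathbf a})$. The box

$$\mathcal B_{\mathbf a}\doteq\{v:\ y_l(v_{i_l}-U_l)\ge0\text{ for all }l\le j\}$$

contains $v$ with probability

$$2^{1-j}\sum_y\prod_{l\le j}\frac{1+y_lv_{i_l}}{2}=2^{-j}\big(1+\operatorname{sign}(c_{\mathbf a})\,v^{\mathbf a}\big).$$

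Select $\mathcal B_{\mathbf a}$ with probability $2^{|\mathbf a|}|c_{\mathbf a}|$, the whole cube with probability $c_{\mathbf 0}-\sum_{\mathbf a\ne\mathbf 0}|c_{\mathbf a}|$, and the empty set otherwise. The weight of the whole cube is at least $1-2\alpha>0$, and the assigned weights sum to at most $1$. The resulting inclusion probability is $\Psi(v)$. ∎

*Part 1: exactness.* Fix the inputs. Let $\mathbb E_v$ refer to independent labels with means $v_i$, so that $\mathbb E_vT(v)^j$ is a polynomial in $v$. We bound its norm uniformly in $n$ and in the inputs.

We have $\mathbb E_ve_i=0$, and for $j\ge2$,

$$\|\mathbb E_ve_i^j\|_*=\Big\|\tfrac{1+v_i}{2}(1-v_i)^j+\tfrac{1-v_i}{2}(-1-v_i)^j\Big\|_*\le3^{j+1}\le6^j.$$

Let the indices below range over the $N_B\ge1$ points of a coarse cube. For $j\ge1$ and $t>0$, the multinomial theorem and $e^x-x\le e^{x^2}$ give

$$\sum_{i_1,\dots,i_{2j}}\big\|\mathbb E_v[e_{i_1}\cdots e_{i_{2j}}]\big\|_*\le\frac{(2j)!}{t^{2j}}\,(e^{6t}-6t)^{N_B}\le\frac{(2j)!}{t^{2j}}\,e^{36N_Bt^2}.$$

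At $t^2=j/(36N_B)$ this is at most $j!\,(72eN_B)^j$. Let $Q_B$ be the contribution of $B$ to $Q$. Since $|k_D|\le C$ and $\|1-v_i^2\|_*=5$, the binomial theorem yields $\|\mathbb E_vQ_B^j\|_*\le j!\,(CN_B)^j$. For a pair in $V$ we have $\|\mathbb E_v(Y_{i'}e_i)^j\|_*\le2\cdot6^j$.

Thus $LT=\sum_lS_l$, where the summands depend on disjoint sets of labels and satisfy

$$\mathbb E_vS_l=0,\qquad\|\mathbb E_vS_l^j\|_*\le j!\,(C_2\lambda_l)^j,\qquad\sum_l\lambda_l^2\le L^2.$$

Here $\lambda_l$ is $N_B$ for a cube and $N/K$ for a pair, and $C_2=C_2(s,d)$. By independence and submultiplicativity,

$$\sum_{j\ge0}\frac{\|\mathbb E_vT^j\|_*}{j!\,(2C_2)^j}\le\prod_l\Big(1+\sum_{j\ge2}\Big(\frac{\lambda_l}{2L}\Big)^j\Big)\le\prod_l\Big(1+\frac{\lambda_l^2}{2L^2}\Big)<2.\tag{12}$$

Let $H$ be the distribution function of $\tau$. Then $H(0)=\mathbb P(\tau_0\le-1/\eta)\le\eta$. The density of $\tau_0$ equals $(2\pi)^{-1}\int_{-1}^1(1-|z|)\cos(zx)\,\mathrm dz$, so it and all of its derivatives are bounded by $1$. Hence $|H^{(j)}|\le\eta^j$ for $j\ge1$, and $H$ equals its Taylor series everywhere. As $T(v)$ takes finitely many values,

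$$u(v)\doteq\mathbb P_v\big(T(v)>\tau\big)=\mathbb E_vH(T(v))=\sum_{j\ge0}\frac{H^{(j)}(0)}{j!}\,\mathbb E_vT(v)^j.$$

By (12), $\|u\|_*\le\eta+2\sum_{j\ge1}(2C_2\eta)^j$. Choose $\eta$ so that this is at most $\alpha/2$. Then

$$\Psi\doteq\frac{1-\alpha}{1-u}=(1-\alpha)\sum_{j\ge0}u^j$$

satisfies $\|\Psi-(1-\alpha)\|_*\le\alpha/2$. Its coefficients are measurable functions of the inputs. Let $\mathcal B_n$ be the box of Lemma 3. For every $v\in[-1,1]^n$,

$$\mathbb P_v(v\in\mathcal C_n)=(1-u(v))\,\Psi(v)=1-\alpha.$$

Taking $v=f_*(\mathbf X)$ proves part 1.

*Part 2: power.* Let the inputs be uniform and $v=f(\mathbf X)$. Suppose that $\delta\doteq f_*-f\in\mathcal H^s$ and $\|\delta\|\ge R\rho_n$, with $R$ large. Put $L_0\doteq N/\sqrt D+\sqrt M$. By K3, the mean in (5) satisfies $\Delta\ge cR^2n^2\rho_n^{2+1/\gamma}$. The inequalities $\rho_n\ge\rho_n^{\rm I}$ and $\rho_n\ge\rho_n^{\rm C}$ give, respectively,

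$$n^2\rho_n^{2+1/\gamma}\ge n\rho_n^{1/(2\gamma)}\ge n/\sqrt D,\qquad n^2\rho_n^{2+1/\gamma}\ge n^{1/(1+2\gamma)}.$$

Also $\sqrt n\le n/\sqrt D$ for large $n$. Together with (5), these show that

$$\Delta\ge cR^2L_0,\qquad\operatorname{Var}Z\le C(L_0^2+L_0\Delta).\tag{13}$$

We turn to $V$. Since $M\ge2N$,

$$\mathbb EK\ge\binom N2M^{-1}(1-1/M)^N\ge cN^2/M\to\infty.$$

Increasing functions of distinct multinomial counts are nonpositively correlated [14], so $\operatorname{Var}K\le\mathbb EK$. Hence $K\ge cN^2/M$ with probability tending to one.

Given the fine cube of each input, the summands of $V$ are bounded and independent. The summand of cube $F$ has mean $M\int_F\varkappa f_*\,\Pi_M\delta$. Given $K$, the cubes used form a uniformly chosen subset of size $K$. Sampling without replacement creates nonpositive correlations, so for $K\ge1$,

$$\mathbb E[V\mid K]=\langle\varkappa f_*,\Pi_M\delta\rangle,\qquad\operatorname{Var}(V\mid K)\le C/K.$$

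By (2), $Q-Z$ has mean $-2N\langle\varkappa f,\delta\rangle$ and variance at most $CN$. Adding the conditional mean of $2NV$ to this mean gives

$$2N\big(\langle\varkappa\delta,\delta\rangle-\langle\varkappa f_*,\delta-\Pi_M\delta\rangle\big)\ge-CNM^{-\gamma}\ge-C\sqrt M.$$

Both $N$ and, on the event $K\ge cN^2/M$, the ratio $N^2/K$ are at most $CL_0^2$. Apply Chebyshev's inequality to $Z$, to $Q-Z$ and, given $K$, to $2NV$. With (13), we obtain

$$\mathbb P(Q+2NV<\Delta/2)\le C/R^2+o(1).$$

Moreover, $\mathbb E\sum_BN_B^2\le N+N^2/D\le L_0^2$, so $\mathbb P(L>RL_0)\le C/R^2+o(1)$. Outside these two events, $T\ge cR$. Uniformly in $(f,f_*)$, the acceptance probability is therefore at most

$$C/R^2+\mathbb P(\tau\ge cR)+o(1).$$

This is below $\beta$ for a large constant $R$ and all large $n$.

*Part 3: strong consistency.* Let the distribution be arbitrary and $f$ false. The dyadic cubes, with the empty set, form a $\pi$-system that generates the Borel sets. Hence some dyadic cube $B_0$ has

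$$\mu\doteq\mathbb E\big[(Y-f(X))\,\mathbb I(X\in B_0)\big]\ne0.$$

For large $n$, the cube $B_0$ is a union of coarse cubes. By K1, K2 and the Cauchy–Schwarz inequality, at $v=f(\mathbf X)$,

$$Q+2NV\ge\frac1D\Big(\sum_{i\le N}e_i\,\mathbb I(X_i\in B_0)\Big)^2-CN.$$

By the strong law of large numbers, the inner sum is almost surely $N\mu(1+o(1))$. Since $L\le\sqrt2\,N$ and $N/D\to\infty$, we get $T(f(\mathbf X))\to\infty$ almost surely. The threshold $\tau$ is finite and does not depend on $n$, so $f$ is accepted only finitely often. ∎
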